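\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=3cm]{geometry}

\newcommand{\ZZ}{\mathbb Z}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathrm E}
\newcommand{\mle}{\widehat p_n}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\conv}{\operatorname{conv}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}

\title{Minimax rates for log-concave probability mass functions\\ on the integer lattice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much is gained by assuming that a probability mass function (pmf) on $\ZZ^d$ is log-concave. Let $n$ be the sample size, and suppose that the support has at most $V$ points, where $2\le V\le\exp(n^{c})$ and $c>0$ depends only on $d$. For every $d\ge3$ we prove that the minimax risk in squared Hellinger distance has exact order
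\[
\min\Big\{\,n^{-\frac2{d+1}},\ \ V^{\frac{d-2}{2d+2}}\,n^{-\frac{d+2}{2d+2}},\ \ V/n\,\Big\},
\]
and that the maximum likelihood estimator (MLE) attains it. The first term is the rate familiar from log-concave densities, and the last is the rate of the empirical pmf. The middle term is new, and it governs the whole range $V\le n\le V^{1+4/d}$. For $d=1$ the exact order is $\min\{n^{-4/5},V/n\}$. For $d=2$ we obtain $\min\{n^{-2/3},V/n\}$ up to a logarithmic factor. The main tool is a bound on the number of points of a convex lattice set that are midpoints of few pairs, which extends Andrews' theorem on vertices of lattice polytopes.
\end{abstract}

\section{Introduction}\label{intro}

The global behaviour of the log-concave MLE of a density on $\RR^d$ is by now well understood. Its worst-case risk in squared Hellinger distance is of order $n^{-4/5}$ for $d=1$ and, up to a logarithmic factor, $n^{-2/(d+1)}$ for $d\ge2$. No estimator improves these exponents. This was shown by \citet{KS} and, for the upper bound with $d\ge4$, by \citet{KDR}.

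For counts and grouped measurements it is much less clear what the shape constraint achieves. \citet{BJRP} studied the log-concave MLE of a pmf on $\ZZ$. They found that at a fixed, strictly log-concave pmf it has the same pointwise limit as the empirical pmf, although in their simulations it is markedly more accurate at small sample sizes. A limit theorem at a fixed pmf cannot say how large this advantage is or how long it lasts. For that, one needs risk bounds in which the sample size $n$ and the number $V$ of possible values both vary. The question is most pressing for multivariate counts, where $V$ is easily comparable with $n$.

Little is known in this direction. On $\ZZ$, \citet{DKS} construct an estimator with total variation error of order $n^{-2/5}$. \citet[Appendix B]{CDS} prove a Hellinger bound for the univariate discrete MLE that falls short of the continuous rate, and point out that the continuous proof uses a rescaling which is unavailable on a lattice. On $\ZZ^d$, \citet{JT} introduced the log-concave MLE, gave an algorithm and proved consistency. We know of no earlier minimax result for $d\ge2$.

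A natural guess is that the minimax risk is the smaller of the continuous rate and the unconstrained rate $V/n$. We show that this is correct for $d=1$, correct up to a logarithm for $d=2$, and wrong by a polynomial factor for every $d\ge3$. In these dimensions there is a third regime, $V\le n\le V^{1+4/d}$, in which the risk is of order $V^{(d-2)/(2d+2)}n^{-(d+2)/(2d+2)}$. The MLE uses no knowledge of $V$ or of the support, and for $d\ge3$ it is optimal up to a constant factor in all three regimes. In every dimension, the worst-case advantage of log-concavity over the empirical pmf drops to a constant factor when $n$ reaches $V^{1+4/d}$. These statements assume that the model is well-specified and that $\log V$ is at most a small power of $n$.

Section \ref{lattice} describes the model and states the geometric result on which the upper bounds rest. The points at which a log-concave pmf is hard to estimate are those which are midpoints of few pairs in a level set, and Theorem \ref{midpoint} counts them. In Section \ref{likelihood} we turn this count into a bound on the fluctuations of the likelihood. The argument is local and does not require the entropy of the whole model. The upper and lower risk bounds are given in Section \ref{risk}, together with an application to grouped data with unbounded support.

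Several ingredients come from earlier work. The geometric argument uses the regions of \citet{Mac} and the volume estimates of \citet{BL88}, which \citet{BL98} combined with the flatness theorem in their study of integer hulls. Truncating the log-likelihood ratio from below goes back at least to \citet{WS}, and setting an empirical process against a quadratic term follows \citet{LRS}. That the boundary of a ball drives the complexity in the continuous setting was recognised by \citet{KS} and \citet{GW}, and our lower bound is also built near a sphere.

Section \ref{discussion} lists what remains open. The proofs are collected in the Appendix. Throughout, $c$ and $C$ are positive constants that depend only on $d$ and may change from line to line, also when they appear as exponents.

\section{Log-concavity on the integer lattice}\label{lattice}

We use the notion of log-concavity adopted by \citet{JT}. For $d=1$ it is the usual one.

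\begin{definition}
A pmf $p$ on $\ZZ^d$ is \emph{log-concave} if $p=e^{\varphi}$ on $\ZZ^d$ for some concave function $\varphi:\RR^d\to[-\infty,\infty)$. We write $\mathcal{LC}_d(V)$ for the class of log-concave pmfs whose support has at most $V$ points.
\end{definition}

The location and shape of the support are unrestricted, and the positive probabilities may be arbitrarily small. To include unbounded supports, we prove our main upper bound under a weaker condition.

\begin{definition}
A pmf $p$ on $\ZZ^d$ has \emph{spread at most} $V$ if
\[
\big|\{z:\ p(z)\ge e^{-s}\max p\}\big|\le Vs^d\qquad\text{for } s=1,2,\dots
\]
\end{definition}

Every member of $\mathcal{LC}_d(V)$ has spread at most $V$. Grouped data give further examples. The first assertion below is the multivariate form of an observation of \citet{BJRP}.

\begin{proposition}\label{grouping}
Let $X$ have a log-concave density on $\RR^d$ with covariance matrix $\Sigma$. The pmf of its coordinatewise integer part $\lfloor X\rfloor$ is log-concave and has spread at most $C\det(I+\Sigma)^{1/2}$.
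\end{proposition}

\subsection{Midpoints in convex lattice sets}

A finite set $A\subset\ZZ^d$ is a \emph{convex lattice set} if $A=\conv(A)\cap\ZZ^d$. The level sets $\{p\ge\lambda\}$, $\lambda>0$, of a log-concave pmf are of this type. For $z\in A$, put
\[
m_A(z)=\big|\{u\in\ZZ^d:\ z+u\in A,\ z-u\in A\}\big|.
\]
Each such $u$ provides a constraint $p(z)^2\ge p(z+u)p(z-u)$. Thus $m_A(z)$ measures how many points of $A$ carry information about $p(z)$.

\begin{theorem}\label{midpoint}
For every convex lattice set $A\subset\ZZ^d$ and every $m\ge1$,
\[
\big|\{z\in A:\ m_A(z)\le m\}\big|\le C\,|A|^{\frac{d-1}{d+1}}\,m^{\frac2{d+1}}.
\]
\end{theorem}

A vertex of $\conv(A)$ has $m_A(z)=1$. The case $m=1$ therefore contains the bound of \citet{And} on the number of vertices of a lattice polytope, whose order is attained by the lattice points of a large ball \citep{BL98}. No roundness of $A$ is assumed. In particular, $A$ may have large faces on lattice hyperplanes, near which volume is a poor guide to the number of lattice points.

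\section{Fluctuations of the likelihood}\label{likelihood}

Let $X_1,\dots,X_n$ be independent observations from a log-concave pmf $p_0$ on $\ZZ^d$. The MLE $\mle$ maximises $\sum_i\log p(X_i)$ over all log-concave pmfs; see \citet{JT} for its existence. The loss is $h^2(p,q)=\frac12\sum_z(\sqrt{p(z)}-\sqrt{q(z)})^2$.

Let $N(z)$ be the number of observations equal to $z$, and let $\mu(z)=np_0(z)$. With a pmf $p$ we associate three functions on the support of $p_0$,
\[
\eta=\log(p/p_0),\qquad g=\max(\eta,-2),\qquad
\pi=\mu\,(e^{\eta}-1-g)+N\,(g-\eta),
\]
where $0\cdot\infty=0$. We write $N(A)$, $\mu(A)$ and $\pi(A)$ for sums over a set $A$. The first part of $\pi$ controls the loss. The second part grows linearly when $p$ is far too small at an observation.

\begin{lemma}\label{basic}
For every pmf $p$ we have $\pi\ge\mu g^2/4$. Now take $p=\mle$, let $A$ be a finite subset of the support of $p_0$, and put $\Pi=\pi(A)+n\mle(A^c)$. If all observations lie in $A$, then
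\[
2n\,h^2(\mle,p_0)\le\Pi+\mu(A^c),\qquad
\Pi\le\sum_A(N-\mu)g+\mu(A^c).
\]
\end{lemma}

We bound the last sum one level of $p_0$ at a time. For real $n>0$ and $V\ge1$, define
\[
R_0(n,V)=1,\qquad R_1(n,V)=n^{1/5},\qquad
R_d(n,V)=n^{\frac d{2d+2}}\min(n,V)^{\frac{d-2}{2d+2}}\quad(d\ge2).
\]
Put $\bar R_d=R_d$ for $d\ne2$, and
\[
\bar R_2(n,V)=n^{1/3}\log\big(e+\min\{n,V^3/n\}\big).
\]
For a random variable $\Xi$ we write $\|\Xi\|_2=(\EE\,\Xi^2)^{1/2}$.

\begin{proposition}\label{level}
Let $E$ be an affine subspace of dimension $j\in\{0,\dots,d\}$ spanned by lattice points, and let $\rho>0$ and $b\ge2$. Suppose that $A=\{z\in E\cap\ZZ^d:\mu(z)\ge\rho\}$ is not empty, and let
\[
S\subset\{z\in A:\mu(z)\le e\rho\},\qquad T=\{z\in A:\mu(z)\le e^2\rho\}.
\]
There is a random variable $\Xi\ge0$ with
\[
\EE\,\Xi\le Cb^C\bar R_j(\rho|A|,|A|),\qquad
\|\Xi\|_2\le Cb^C\{\bar R_j(\rho|A|,|A|)+1\},
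\]
such that, simultaneously for all log-concave pmfs $p$ with $\eta\le b$ on $T$,
\[
\sum_S(N-\mu)g\le\Xi+\tfrac16\,\pi(T).
\]
\end{proposition}

\section{Risk of the MLE}\label{risk}

\subsection{Upper and lower bounds}

\begin{theorem}\label{upper}
For every $d\ge1$ there is a constant $c_d>0$ with the following property. If $p_0$ is log-concave with spread at most $V$, and $2\le V\le\exp(n^{c_d})$, then
\[
\EE\,h^2(\mle,p_0)\le C\,\bar R_d(n,V)/n.
\]
Moreover, for all $n$ and $V$, every $p_0\in\mathcal{LC}_d(V)$ satisfies $\EE\,h^2(\mle,p_0)\le2V/n$.
\end{theorem}

\begin{theorem}\label{lower}
For all $d\ge1$, $n\ge1$ and $V\ge2$,
\[
\inf_{\widetilde p_n}\ \sup_{p_0\in\mathcal{LC}_d(V)}\EE\,h^2(\widetilde p_n,p_0)\ge c\,\min\{V,R_d(n,V)\}/n,
\]
where the infimum is over all estimators.
\end{theorem}

\subsection{The minimax rate}

The two theorems combine to give our main result.

\begin{corollary}\label{minimax}
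Let $2\le V\le\exp(n^{c_d})$. For $d\ge3$, the minimax risk over $\mathcal{LC}_d(V)$ and the maximal risk of the MLE over this class are both within constant factors, depending only on $d$, of
\[
\begin{cases}
n^{-\frac2{d+1}} & \text{if } n\le V,\\[2pt]
V^{\frac{d-2}{2d+2}}\,n^{-\frac{d+2}{2d+2}} & \text{if } V\le n\le V^{1+4/d},\\[2pt]
V/n & \text{if } n\ge V^{1+4/d}.
\end{cases}
\]
For $d=1$ both are of order $\min\{n^{-4/5},V/n\}$. For $d=2$ both lie between $c\min\{n^{1/3},V\}/n$ and $C\min\{\bar R_2(n,V),V\}/n$.
\end{corollary}

For example, take $d=3$ and $n=V^2$. The continuous rate $n^{-1/2}$ and the unconstrained rate $V/n$ then both equal $V^{-1}$, whereas the minimax risk is of order $V^{-9/8}$.

The maximal risk of the empirical pmf over $\mathcal{LC}_d(V)$ is of order $\min\{1,V/n\}$, attained at a uniform pmf. Hence, as $n\to\infty$ with $V$ in the range of Corollary \ref{minimax}, the ratio of the maximal risks of the MLE and the empirical pmf tends to zero if and only if $n=o(V^{1+4/d})$. This holds for $d=2$ as well.

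The construction behind Theorem \ref{lower} explains the middle regime. With $n/V\ge1$ observations per point, the noise level of a single log-probability is $\delta=(V/n)^{1/2}$. Let $\log p_0$ be constant on most of a ball and bend down within an outer shell of relative thickness $\tau$. Lowering a tangent plane by $\delta$ then affects a region of volume about $V\delta^{d/2}\tau^{(d+1)/2}$. When this volume is a small constant, most lattice points of the shell can be perturbed one at a time. There are then about $\tau V$ free parameters, and this number is of order $R_d(n,V)$.

\subsection{Grouped observations}

Proposition \ref{grouping} and Theorem \ref{upper} give a bound for grouped data that needs no assumption on the support or the smoothness of the density.

\begin{corollary}\label{grouped}
Let $X$ have a log-concave density on $\RR^d$ with covariance matrix $\Sigma$, and let $p_0$ be the pmf of $\lfloor X/\Delta\rfloor$ for a bin width $\Delta>0$. Put $V=C\det(I+\Sigma/\Delta^2)^{1/2}$, with $C\ge2$ as in Proposition \ref{grouping}. If $V\le\exp(n^{c_d})$, then $\EE\,h^2(\mle,p_0)\le C\bar R_d(n,V)/n$.
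\end{corollary}

\section{Discussion}\label{discussion}

For $d\ne2$ and $V\le\exp(n^{c_d})$, we have determined the order of the minimax risk over log-concave pmfs with at most $V$ support points, and shown that the MLE attains it. In the plane a logarithmic factor remains between our bounds. The restriction on $V$ allows any polynomial growth in $n$. It enters through a preliminary bound on $\log(\mle/p_0)$, and we do not know whether it is needed. The constants are not explicit, and we have not studied their growth with $d$.

The pmfs used in Theorem \ref{lower} need not arise by grouping a log-concave density, so we do not claim that Corollary \ref{grouped} is sharp for that smaller class. Finally, all our results concern the well-specified model. It would be interesting to have bounds with the correct dependence on $V$ for the distance from the MLE to the Kullback-Leibler projection of an arbitrary pmf.

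\appendix

\section{Proofs for Section \ref{lattice}}

\subsection{Tools from convex geometry}

A convex body is a compact convex set with non-empty interior. We write $\#K=|K\cap\ZZ^d|$. For a compact convex set $K$ and $x\in K$, let
\[
M(x)=M_K(x)=(K-x)\cap(x-K).
\]
This set is convex and symmetric about the origin. We call $x+\frac1{24}M(x)$ the \emph{core} of $x$. If $K=\conv(A)$ for a convex lattice set $A$, then $m_A(z)=\#M(z)$. The lattice width of a convex body is
\[
w(K)=\min_{\xi\in\ZZ^d\setminus\{0\}}\ \max_{x,y\in K}\langle\xi,x-y\rangle .
\]
The lattice points of $K$ lie on at most $w(K)+1$ parallel lattice hyperplanes.

We use three known facts about a convex body $K\subset\RR^d$.
\begin{itemize}
\item[(F1)] If $o$ is the centroid of $K$, then $K-o\subset d\,M(o)$ (Minkowski).
\item[(F2)] There is $w_0=w_0(d)$ such that $w(K)\ge w_0$ implies $\#K\ge1$. This is Khinchine's flatness theorem; see \citet{KL}.
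\item[(F3)] For $d\ge2$ and all $v>0$,
\[
\vol\{x\in K:\vol M(x)\le v\}\le C(\vol K)^{\frac{d-1}{d+1}}v^{\frac2{d+1}}.
\]
This is the upper bound on the volume of the wet part of $K$, combined with the comparability of $\vol M(x)$ and the volume of the smallest cap containing $x$; see \citet{BL88} and \citet{Bar}.
\end{itemize}
Put $W=2dw_0$, and call a convex body \emph{wide} if its lattice width is at least $W$. The next two lemmas are standard, and we include their short proofs.

\begin{lemma}\label{mac}
Let $K$ be compact and convex, and let $x,x'\in K$.
\begin{itemize}
\item[(a)] If $y\in x+\lambda M(x)$ with $0\le\lambda<1$, then $(1-\lambda)M(x)\subset M(y)\subset(1+\lambda)M(x)$.
\item[(b)] If the cores of $x$ and $x'$ meet, then $\frac12M(x')\subset M(x)\subset2M(x')$ and $x\in x'+\frac18M(x')$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $y=x+\lambda v$ with $v\in M(x)$. For $u\in M(x)$ we have $y\pm(1-\lambda)u\in x+M(x)\subset K$. For $u\in M(y)$, the points $x\pm u/(1+\lambda)$ are convex combinations of $y\pm u$ and $x-v$. This proves (a). Part (b) follows by applying (a) to a common point of the two cores.
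\end{proof}

\begin{lemma}\label{count}
Let $M=-M$ be compact and convex, and let $K$ be a wide convex body.
\begin{itemize}
\item[(a)] $\#(\lambda M)\le(2\lambda+1)^d\,\#M$ for $\lambda\ge1$.
\item[(b)] $\vol M\le2^d\,\#M$.
\item[(c)] $\vol K\ge1$ and $(4d)^{-d}\vol K\le\#K\le2^d\vol K$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Take a maximal set of lattice points of $\lambda M$ no two of which differ by an element of $M$. The translates of $\frac12M$ by these points are disjoint and lie in $(\lambda+\frac12)M$. Comparing volumes in the span of $M$, there are at most $(2\lambda+1)^d$ points. The translates of $M$ by these points cover $\lambda M\cap\ZZ^d$.

(b) By averaging, some translate of $\frac12M$ contains at least $2^{-d}\vol M$ lattice points. Their differences lie in $M$.

(c) By (F2), $x-K$ contains a lattice point for every $x$. So $K$ contains a fundamental domain of $\ZZ^d$, which has volume one. Its translates by the lattice points of $K$ are disjoint and lie in $K+K$, which gives the upper bound. By (F1), $w(\frac12M(o))\ge w_0$, so there is a lattice point $z\in o+\frac12M(o)$. Since $z+\frac12M(o)\subset K$, the lower bound follows from (b) and (F1).
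\end{proof}

\subsection{Proof of Theorem \ref{midpoint}}

We use induction on $d$. For $d=1$ the set $A$ is an interval and the count is at most $m+1$. Let $d\ge2$, and put $\alpha=(d-1)/(d+1)$ and $\alpha'=(d-2)/d<\alpha$. We may assume $m\le|A|$. Call $z\in A$ \emph{exposed} if $m_A(z)\le m$.

If $A'\subset A$ is a convex lattice set, then $m_{A'}\le m_A$ on $A'$. The lattice points of a lattice hyperplane form an affine copy of $\ZZ^{d-1}$. Applying the induction hypothesis to each section, we obtain the following.
\begin{itemize}
\item[$(*)$] A convex lattice set $A'\subset A$ which lies on at most $C$ lattice hyperplanes contains at most $C|A'|^{\alpha'}m^{1-\alpha'}$ exposed points.
\end{itemize}

Let $K=\conv(A)$. If $K$ has empty interior or $w(K)<2dW$, then $(*)$ with $A'=A$ finishes the proof. Assume from now on that $w(K)\ge2dW$. Then $\vol K\le C|A|$ by Lemma \ref{count}(c), and $w(M(o))\ge2W$ by (F1).

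Among the interior points $x$ of $K$ for which $M(x)$ is wide, choose a maximal family $(x_i)$ with disjoint cores. Put
\[
v_i=\vol M(x_i)\ge1,\qquad A_i=A\cap(x_i+3M(x_i)).
\]
The family is finite, and $|A_i|\le6^dv_i$ by Lemma \ref{count}(c). On the core of $x_i$ we have $\vol M(\cdot)\le2^dv_i$. The cores are disjoint, so (F3) gives
\begin{equation}\label{packing}
\sum_{i:\,v_i\le v}v_i\le C|A|^\alpha v^{1-\alpha}\qquad(v>0).
\end{equation}
By maximality and Lemma \ref{mac}(b), for every $x$ with $M(x)$ wide there is an $i$ such that
\begin{equation}\label{attach}
x+M(x)\subset x_i+3M(x_i),\qquad M(x_i)\subset2M(x).
\end{equation}

We claim that every exposed point $z$ belongs to some $A_i$ for which either $v_i\le2^{2d+1}m$ or $w(M(x_i))\le4W$. Consider the interior points $y_k=z+2^{-k}(o-z)$, $k\ge0$. Since $y_{k+1}$ is the midpoint of $z$ and $y_k$,
\[
z\in y_{k+1}+M(y_{k+1}),\qquad M(y_{k+1})\supset\tfrac12M(y_k).
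\]
In particular $M(y_1)$ is wide. There are two cases.

Suppose that $M(y_k)$ is wide for all $k\ge1$. The function $\vol M(x)=(1_K*1_K)(2x)$ is continuous, and $\vol M(z)\le2^dm$ by Lemma \ref{count}(b). Hence $\vol M(y_k)\le2^{d+1}m$ for large $k$. Now \eqref{attach} with $x=y_k$ gives the first alternative.

Otherwise there is $k\ge1$ such that $M(y_k)$ is wide and $M(y_{k+1})$ is not. Then $w(M(y_k))<2W$, and \eqref{attach} with $x=y_k$ gives the second alternative. The claim is proved.

By \eqref{packing}, the sets $A_i$ with $v_i\le2^{2d+1}m$ contain at most $C|A|^\alpha m^{1-\alpha}$ points in total. A set $A_i$ with $w(M(x_i))\le4W$ lies on at most $12W+1$ lattice hyperplanes, so by $(*)$ it contains at most $Cv_i^{\alpha'}m^{1-\alpha'}$ exposed points. By \eqref{packing} again, at most $C\{|A|/(2^km)\}^\alpha$ indices have $2^km\le v_i<2^{k+1}m$. The remaining exposed points therefore number at most
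\[
C\sum_{k\ge0}\Big(\frac{|A|}{2^km}\Big)^{\alpha}(2^km)^{\alpha'}m^{1-\alpha'}\le C|A|^\alpha m^{1-\alpha},
\]
because $\alpha'<\alpha$. \qed

\subsection{Proof of Proposition \ref{grouping}}

Let $U$ be uniform on $[0,1]^d$ and independent of $X$. The pmf $p$ of $\lfloor X\rfloor$ is the restriction to $\ZZ^d$ of the continuous density $f$ of $X-U$, which is log-concave \citep{Pre}. Let $x_0$ and $\Gamma=\Sigma+I/12$ be the mean and covariance of $f$. Put $v=(\det\Gamma)^{1/2}$ and $r(x)=|\Gamma^{-1/2}(x-x_0)|$. The envelope bound for log-concave densities \citep[Theorem 2]{KS} gives $f\le Cv^{-1}e^{-cr}$.

Since $\Gamma\succeq I/12$, the function $r$ varies by at most $C$ on a unit cube. Hence $\#\{r\le s\}\le Cvs^d$ for $s\ge1$. Summing the envelope shows that $\{r\le C\}$ carries at least half of the mass of $p$, so $\max p\ge c/v$. It follows that $\{p\ge e^{-s}\max p\}\subset\{r\le Cs\}$ for $s\ge1$. \qed

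\section{Proofs for Section \ref{likelihood}}

\subsection{Proof of Lemma \ref{basic}}

For $\eta\ge-2$, the quantity $e^\eta-1-\eta$ is at least $\eta^2/4$ and at least $(e^{\eta/2}-1)^2$. For $\eta<-2$ we have $e^\eta-1-g\ge1$. Thus $\pi\ge\mu g^2/4$ and $\pi\ge\mu(e^{\eta/2}-1)^2$. The second inequality gives the bound on $h^2$. Next,
\[
N\eta=(N-\mu)g-\pi+\mu(e^\eta-1).
\]
Sum this over $A$ with $p=\mle$. The left side is non-negative by the definition of the MLE, and the last term sums to $\mu(A^c)-n\mle(A^c)$. \qed

\subsection{Proof of Proposition \ref{level}}

Identify $E\cap\ZZ^d$ with $\ZZ^j$. Put $\alpha=(j-1)/(j+1)$, $\kappa=\{6(72^j+1)\}^{-1}$, and
\[
(a,m_*)=\begin{cases}(\rho^{j/4},\ \rho^{j/4})&\text{if }\rho\ge1,\\ (1,\ 1/\rho)&\text{if }\rho<1,\end{cases}
\qquad Y=|A|/m_*.
\]
Direct substitution shows that
\begin{equation}\label{RY}
R_1(\rho|A|,|A|)=aY^{1/5}\quad(j=1),\qquad R_j(\rho|A|,|A|)=aY^\alpha\quad(j\ge2).
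\end{equation}
Throughout the proof, $p$ is a log-concave pmf with $\eta\le b$ on $T$, so that $-2\le g\le b$ there. We let $\varphi$ be a concave extension of $\log(np/\rho)$.

\medskip\noindent\emph{Step 1: points with few midpoint relations.}
Let $U=\{z\in S:m_A(z)\le m_*\}$. If $\rho\ge1$, then
\[
\sum_U(N-\mu)g\le\kappa\,\pi(U)+\Xi_0,\qquad \Xi_0=\kappa^{-1}\sum_U(N-\mu)^2/\mu,
\]
and $\|\Xi_0\|_2\le C|U|$ because $\mu\ge1$ on $U$. If $\rho<1$, the same inequality holds with $\Xi_0=bN(U)+2\mu(U)$. In that case $\EE\,\Xi_0\le Cb\rho|U|$ and $\|\Xi_0\|_2\le Cb(\rho|U|+1)$.

For $j=0$ we have $U=S$, and the proposition is proved. For $j\ge1$, Theorem \ref{midpoint} gives $|U|\le Cm_*\min(Y,Y^\alpha)$. By \eqref{RY}, $\Xi_0$ satisfies both of the required moment bounds.

\medskip\noindent\emph{Step 2: a partition of the other points.}
Form the sets $M(\cdot)$ with respect to $\conv(A)$. Choose a maximal family of points $z_i\in S\setminus U$ with disjoint cores, and put
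\[
m_i=m_A(z_i)>m_*,\qquad Q_i(\lambda)=(z_i+\lambda M(z_i))\cap\ZZ^j.
\]
By Lemma \ref{count}(a), $cm_i\le|Q_i(\lambda)|\le m_i$ for $\frac1{24}\le\lambda\le1$. By Lemma \ref{mac}(b), we can partition $S\setminus U$ into sets $J_i\subset Q_i(\frac18)$. We need three properties.

First, $Q_i(1)\subset T$. Indeed, if $z_i+u\in Q_i(1)$, then $z_i\pm u\in A$, and $\mu(z_i+u)\le\mu(z_i)^2/\mu(z_i-u)\le e^2\rho$.

Second, a point $y$ lies in at most $72^j$ of the sets $Q_i(\frac12)$. For the indices concerned, Lemma \ref{mac}(a) shows that the sets $z_i+\frac1{36}M(y)$ lie in the respective cores and in $y+2M(y)$. Now compare volumes in the span of $M(y)$.

Third, for $k\ge0$,
\begin{equation}\label{cells}
\big|\{i:\ 2^km_*\le m_i<2^{k+1}m_*\}\big|\le C(Y/2^k)^\alpha .
\end{equation}
For these indices the sets $Q_i(\frac1{24})$ are disjoint and have at least $c2^km_*$ points each. All their points satisfy $m_A\le C2^km_*$, by Lemmas \ref{mac}(a) and \ref{count}(a). So \eqref{cells} follows from Theorem \ref{midpoint}.

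In the next two steps we fix $i$ and drop it from $J_i$ and $Q_i$. We write
\[
r=m_i/m_*\ge1,\qquad \nu=\rho m_i=a^{1+4/j}r\ge1 .
\]

\medskip\noindent\emph{Step 3: pmfs that are very small near $J$.}
Let $H$ be a closed half-space containing a point $y\in Q(\frac14)$. For each lattice vector $u\in\frac14M(z_i)$, it contains $y+u$ or $y-u$. Hence $\mu(H\cap Q(\frac12))\ge c\nu$, whereas $\mu(Q(\frac12))\le e^2\nu$. Let $\Omega_i$ be the event that
\[
N(Q(\tfrac12))\le C\nu,\qquad N(H\cap Q(\tfrac12))\ge c\nu\quad\text{for all such }H.
\]
For suitable constants, $P(\Omega_i^c)\le Ce^{-c\nu}$. To see this, apply Chernoff's bound to $N(Q(\frac12))$. Then, conditionally on this count, apply the inequality of \citet{VC} for half-spaces to the observations that fall in $Q(\frac12)$.

Let $D=C_0b$, where $C_0\ge2$ is a large constant, and suppose that $\varphi(y)<-D$ for some $y\in Q(\frac14)$. By concavity, $y$ is outside the convex hull of the finite set $\{z\in Q(\frac12):\varphi(z)\ge-D\}$. So there is a closed half-space $H\ni y$ such that $\eta\le\varphi<-D$ on $H\cap Q(\frac12)$. On $\Omega_i$ this gives $\pi(Q(\frac12))\ge c\nu(D-2)$, while
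\[
\sum_J(N-\mu)g\le bN(J)+2\mu(J)\le Cb\nu .
\]
Hence, if $C_0$ is large enough, every such $p$ satisfies
\begin{equation}\label{small}
\sum_J(N-\mu)g\le\kappa\,\pi(Q(\tfrac12))+\Xi_i',\qquad
\Xi_i'=\{bN(J)+2\mu(J)\}1_{\Omega_i^c}.
\end{equation}
By the Cauchy-Schwarz inequality, $\|\Xi_i'\|_2\le Cb\nu e^{-c\nu}\le Cb$.

\medskip\noindent\emph{Step 4: the remaining pmfs.}
Let $\mathcal G$ be the class of restrictions $g|_J$ arising from those $p$ for which $\varphi\ge-D$ on $Q(\frac14)$. This class is not random. Let $P$ be the convex hull of $\frac18M(z_i)\cap\ZZ^j$. The vertices of $z_i+2P$ lie in $Q(\frac14)$, so $\varphi\ge-D$ on this polytope. By symmetry, $\varphi\le2\varphi(z_i)+D\le3D$ on it. Therefore $\varphi$ is $4D$-Lipschitz on $z_i+P\supset J$ in the norm with unit ball $P$.

Put $P$ in John's position within its span. Then $\varphi$, restricted to $z_i+P$, extends to a concave function on a cube of side $C$, with values and Lipschitz constant bounded by $CD$. By the theorem of \citet{Bro}, such functions have $\varepsilon$-entropy at most $C(D/\varepsilon)^{j/2}$ in the supremum norm, for $0<\varepsilon\le1$. The map $\varphi\mapsto g$ is a contraction, so the same bound holds for $\mathcal G$.

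Put $x_k=2^kr^{j/(j+4)}$ for $k=0,\dots,k_1$, where $r/2<x_{k_1}\le r$, and let $\varepsilon_k=(ax_k)^{-2/j}$. Choose $\varepsilon_k$-nets in $\mathcal G$ of log-cardinality at most $CD^{j/2}ax_k$. For $g\in\mathcal G$, let $g_k$ be a nearest element of the $k$th net. Bernstein's inequality states that, for a fixed function $f$ on $J$ and $x>0$,
\[
P\Big\{\sum_J(N-\mu)f>\Big(2x\sum_J\mu f^2\Big)^{1/2}+x\max_J|f|\Big\}\le e^{-x}.
\]
We decompose $g=g_0+\sum_{k=1}^{k_1}(g_k-g_{k-1})+(g-g_{k_1})$ and bound the $\|\cdot\|_2$-norm of the positive part of each supremum over $\mathcal G$.

For the first term, use $(2xv)^{1/2}\le\kappa v/8+4x/\kappa$ and $\sum_J\mu g_0^2\le2\sum_J\mu g^2+2e\nu\varepsilon_0^2$. A union bound shows that the supremum of $\sum_J(N-\mu)g_0-\frac\kappa4\sum_J\mu g^2$ contributes at most
\[
Cb^C(ax_0+\nu\varepsilon_0^2)\le Cb^Car^{j/(j+4)}.
\]
Since $ax_k\le\nu$, a union bound shows that the $k$th increment contributes at most
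\[
Cb^C\varepsilon_k(\nu ax_k)^{1/2}=Cb^Ca\,r^{1/2}x_k^{1/2-2/j}.
\]
Finally, $\|\sum_J|N-\mu|\,\|_2\le C(\nu ar)^{1/2}$. For $\rho\ge1$ this follows from the Cauchy-Schwarz inequality and $|J|\le m_i=ar$. For $\rho<1$ it follows from $\sum_J|N-\mu|\le N(J)+\mu(J)$ and $\nu=ar$. So the last term contributes at most $C\varepsilon_{k_1}(\nu ar)^{1/2}\le Car^{1-2/j}$.

For $j\le3$ the bounds for the increments decrease geometrically in $k$. For $j\ge4$ each of them is at most $Cb^Car^{1-2/j}$. Recall that $\mu g^2/4\le\pi$. Together with \eqref{small}, we obtain a random variable $\Xi_i\ge0$ such that, for all $p$ under consideration,
\begin{equation}\label{onecell}
\sum_{J_i}(N-\mu)g\le\kappa\,\pi(Q_i(\tfrac12))+\Xi_i,\qquad
\|\Xi_i\|_2\le Cb^Ca\,\zeta(m_i/m_*),
\end{equation}
where $\zeta(r)=r^{j/(j+4)}$ for $j\le3$ and $\zeta(r)=r^{1-2/j}\log(er)$ for $j\ge4$.

\medskip\noindent\emph{Step 5: summation.}
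Let $\Xi=\Xi_0+\sum_i\Xi_i$. By Step 2, the terms involving $\pi$ in Step 1 and \eqref{onecell} add up to at most $\kappa(72^j+1)\pi(T)=\pi(T)/6$. By \eqref{cells},
\[
\sum_i\|\Xi_i\|_2\le Cb^Ca\sum_{k\ge0:\ 2^k\le Y}(Y/2^k)^\alpha\,\zeta(2^k).
\]
For $j\ge3$ the exponent in $\zeta$ is strictly smaller than $\alpha$, and the last sum is at most $CY^\alpha$. For $j=1$ it is at most $CY^{1/5}$. For $j=2$ it is empty if $Y<1$, and otherwise at most $CY^{1/3}\log(eY)$, with $Y\le\min\{\rho|A|,|A|^2/\rho\}$. In each case \eqref{RY} completes the proof. \qed

\section{Proofs for Section \ref{risk}}

\subsection{Proof of Theorem \ref{upper}}

For the second assertion, apply Lemma \ref{basic} with $A$ equal to the support. Since $(N-\mu)g\le\pi/2+2(N-\mu)^2/\mu$, we get $\EE\,\Pi\le4V$, as required.

For the first assertion we may assume $n\ge2$. Write $\bar R=\bar R_d(n,V)\ge1$. Two properties follow directly from the definitions. For $j\ge1$, $0<\theta\le1\le\sigma$ and $1\le V'\le\sigma V$,
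\begin{equation}\label{scale}
\bar R_j(\theta n,V')\le C\theta^{1/5}\sigma\,\bar R_j(n,V).
\end{equation}
With $\gamma=1/(5d^2)$,
\begin{equation}\label{gap}
R_{d-1}(n,V)\le n^{-\gamma}R_d(n,V),\qquad R_d(n,V)\le n^{1-\gamma}.
\end{equation}

\medskip\noindent\emph{Step 1: the levels of $p_0$.}
Translate so that the origin is a mode of $p_0$. For $s\ge0$ put $\rho_s=\mu(0)e^{-s}$. For integers $s\ge1$ put
\[
A_s=\{\mu\ge\rho_s\},\qquad S_s=A_s\setminus A_{s-1},\qquad T_s=\{\rho_s\le\mu\le e^2\rho_s\},
\]
where $A_0=\emptyset$. By assumption $|A_s|\le Vs^d$, so $cn/V\le\rho_0\le n$. Let $\ell=\lceil C\log(nV)\rceil$ with $C$ large. Then $\mu(A_\ell^c)\le1/n$, and every pmf $p$ satisfies $\eta\le\log(n/\rho_\ell)\le2\ell$ on $A_\ell$. Only finitely many powers of $\ell$ occur below, with exponents that do not depend on $c_d$. We choose $c_d$ so small that each of them is at most $Cn^{\gamma}$.

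Let $\Omega$ be the event that all observations lie in $A_\ell$. Then $P(\Omega^c)\le1/n$. From now on take $p=\mle$, and define $\Pi$ as in Lemma \ref{basic} with $A=A_\ell$. Since $h^2\le1$, it is enough to prove
\begin{equation}\label{goal}
\EE(\Pi\,1_\Omega)\le C\bar R.
\end{equation}

Let $\psi$ be the least concave majorant, on $\conv(A_\ell)$, of the restriction of $\log\mu$ to $A_\ell$. It is continuous there and equals $\log\mu$ on $A_\ell$. For real $0<s\le\ell$, the sets $K_s=\{\psi\ge\log\rho_s\}$ are compact and convex. They satisfy $K_s\cap\ZZ^d=A_s$ for integer $s$, and concavity gives
\begin{equation}\label{nest}
K_s\subset(s/s')K_{s'}\qquad(0<s'\le s).
\end{equation}
Let $t$ be the smallest $s\in\{1,\dots,\ell\}$ for which $K_s$ is a convex body with $w(K_s)\ge8dW$. If there is none, put $t=\ell+1$.

Suppose that $t\le\ell$. By \eqref{nest}, $K_{t/2}\supset\frac12K_t$ is wide. Lemma \ref{count}(c) and \eqref{nest} give
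\[
n\ge\rho_{t/2}\,\#K_{t/2}\ge c\rho_0e^{-t/2}\vol K_t,\qquad
|A_s|\le C(s/t)^d\vol K_t\quad(t\le s\le\ell).
\]
Also $n/2\le\mu(A_\ell)\le\rho_0|A_t|+\sum_{t<s\le\ell}e\rho_s|A_s|$. We conclude that
\begin{equation}\label{mass}
\rho_s|A_s|\le Cs^de^{-s/2}n\quad(t\le s\le\ell),\qquad \rho_0\vol K_t\ge cn.
\end{equation}

\medskip\noindent\emph{Step 2: a bound with logarithmic factors.}
For $s<t$, the set $A_s$ lies on at most $C$ parallel lattice hyperplanes, and we apply Proposition \ref{level} on each of them with $j=d-1$. For $s\ge t$ we apply it with $j=d$. In both cases we obtain random variables $\Xi_s(b)$ such that $\sum_{S_s}(N-\mu)g\le\Xi_s(b)+\pi(T_s)/6$ whenever $\eta\le b$ on $A_s$. A point belongs to at most three of the sets $T_s$. Hence Lemma \ref{basic} shows that, on $\Omega$,
\begin{equation}\label{master}
\Pi\le1+2\sum_{s=1}^\ell\Xi_s(b_s)\qquad\text{provided that $\eta\le b_s$ on $A_s$ for each $s$.}
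\end{equation}

We always have $\rho_s|A_s|\le n$ and $|A_s|\le Vs^d$. By \eqref{scale} and \eqref{gap},
\begin{equation}\label{thin}
\sum_{s<t}\|\Xi_s(2\ell)\|_2\le C\ell^CR_{d-1}(n,V)\le C\bar R.
\end{equation}
By \eqref{scale} and \eqref{mass}, there is a constant $C_1$ such that, for $t\le s\le\ell$,
\begin{equation}\label{wide}
\EE\,\Xi_s(b)\le Cb^{C_1}e^{-s/20}\bar R,\qquad \|\Xi_s(b)\|_2\le Cb^{C_1}\bar R.
\end{equation}
The choice $b_s=2\ell$ is always allowed in \eqref{master}. It gives
\begin{equation}\label{crude}
\|\Pi\,1_\Omega\|_2\le C\ell^C\bar R.
\end{equation}
It also proves \eqref{goal} if $t>\ell$ or $e^{t/20}\ge\ell^{C_1}$. So assume from now on that $t\le\ell$ and $e^t\le\ell^{20C_1}$.

\medskip\noindent\emph{Step 3: a better bound on $\eta$.}
We show that, for a small constant $c_1$,
\begin{equation}\label{cap}
\Pi\le c_1e^{-t}n\quad\Longrightarrow\quad\eta\le50ds\ \text{ on }A_s\ \text{ for }t\le s\le\ell.
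\end{equation}
Let $o$ be the centroid of $K_t$, let $M=M_{K_t}(o)$, and let $G=\{z\in A_t:|\eta(z)|\le1\}$. On $A_t\setminus G$ we have $\pi\ge\rho_t/4$. So $\Pi\le c_1e^{-t}n$ and \eqref{mass} imply $|A_t\setminus G|\le Cc_1\vol K_t$. By (F1), the body $\frac18M$ is wide and has volume at least $c\vol K_t$. If $c_1$ is small, Lemma \ref{count}(c) now shows that every translate of $\frac18M$ contained in $K_t$ meets $G$.

It follows that $o+\frac14M\subset\conv(G)$. Indeed, a closed half-space containing a point $x\in o+\frac14M$ also contains $x+\frac18u+\frac18M\subset K_t$, where $u\in M$ is extreme in the direction of the inner normal. So every such half-space meets $G$.

Let $\varphi$ now be a concave extension of $\log(n\mle/\rho_0)$. On $G$ we have $-t-1\le\varphi\le1$, so $\varphi\ge-t-1$ on $o+\frac14M$. Fix $z\in G\cap(o+\frac18M)$ and let $y\in A_s$. By \eqref{nest} and (F1), and since $0\in K_t$, we have $y-z\in\lambda M$ with $\lambda=2ds/t$. The point $x=z-(y-z)/(8\lambda)$ lies in $o+\frac14M$, and concavity along the line through $x$, $z$ and $y$ gives
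\[
\varphi(y)\le\varphi(z)+8\lambda\{\varphi(z)-\varphi(x)\}\le1+16ds\,(t+2)/t\le1+48ds.
\]
Since $\eta(y)\le\varphi(y)+s$, this proves \eqref{cap}.

\medskip\noindent\emph{Step 4: conclusion.}
On $\Omega\cap\{\Pi\le c_1e^{-t}n\}$, use \eqref{master} with $b_s=2\ell$ for $s<t$ and $b_s=50ds$ for $s\ge t$. By \eqref{thin} and \eqref{wide}, this event contributes at most
\[
C\bar R\Big(1+\sum_{s\ge1}s^{C_1}e^{-s/20}\Big)\le C\bar R
\]
to the left side of \eqref{goal}. By \eqref{crude} and \eqref{gap}, the rest of $\Omega$ contributes at most
\[
\frac{e^t}{c_1n}\,\|\Pi\,1_\Omega\|_2^2\le C\ell^C\bar R^2/n\le C\bar R .
\]
This proves \eqref{goal} and the theorem. \qed

\subsection{Proof of Theorem \ref{lower}}

The class $\mathcal{LC}_d(2)$ contains all pmfs on two adjacent points, so the minimax risk is always at least $c/n$. The classes increase with $V$. The claimed bound is unchanged if $V$ is replaced by $\min(V,n)$ when $d\ge2$, or by $\min(V,n^{1/5})$ when $d=1$. We make this replacement. By the first remark, we may then assume that $V$ exceeds a large constant.

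Put $L=V^{1/d}/3$ and $\delta=c_2(V/n)^{1/2}\le1$. Let
\[
\tau=\min\big\{\tfrac14,\ c_3(V\delta^{d/2})^{-2/(d+1)}\big\}\quad(d\ge2),\qquad \tau=\tfrac14\quad(d=1),
\]
where $c_2$ and $c_3$ are small constants. Then $\tau V\ge c\min\{V,R_d(n,V)\}$.

For $\theta\in[0,1]^d$, let $q(x)=|x-\theta|^2/L^2$. The set $A$ of lattice points in the ball $\{q\le1\}$ satisfies $cV\le|A|\le V$. On this ball define
\[
\psi(x)=-\Phi(q(x)),\qquad \Phi(v)=\{(v-1+2\tau)_+/\tau\}^2 .
\]
The function $\psi$ is concave, with values in $[-4,0]$. For a lattice point $z$ in the shell $\{1-\tau\le q\le1\}$, let $\Lambda_z$ be the tangent plane of $\psi$ at $z$. Call $z$ \emph{free} if $\Lambda_z(y)-\psi(y)\ge\delta$ for all $y\in A\setminus\{z\}$.

\medskip\noindent\emph{Step 1: many points are free.}
For $y=z+u\in A$,
\[
\Lambda_z(y)-\psi(y)=\Phi'(q(z))\frac{|u|^2}{L^2}
+\big[\Phi(q(y))-\Phi(q(z))-\Phi'(q(z))\{q(y)-q(z)\}\big].
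\]
Here $\Phi'(q(z))\ge2/\tau$, and the bracket is at least $\min\{1,(q(y)-q(z))^2/\tau^2\}$. Also $L^2\{q(y)-q(z)\}=2\langle z-\theta,u\rangle+|u|^2$. So if $z$ is not free, there is a lattice vector $u$ with
\begin{equation}\label{obstruction}
0<|u|\le L(\tau\delta)^{1/2},\qquad|\langle z-\theta,u\rangle|\le L^2\tau\delta^{1/2}.
\end{equation}
For $d=1$ there is no such $u$, because $L^2\delta\le c_2V^{5/2}n^{-1/2}<1$. For $d\ge2$ and fixed $u$, rotational symmetry shows that the second condition in \eqref{obstruction} holds on a fraction at most $CL\tau\delta^{1/2}/|u|$ of the volume of the shell. Now $\sum_{0<|u|\le r}|u|^{-1}\le Cr^{d-1}$ for all $r>0$. The fraction of the shell on which \eqref{obstruction} holds for some $u$ is therefore at most
\[
CL^d\delta^{d/2}\tau^{(d+1)/2}\le\tfrac12,
\]
if $c_3$ is small.

If $\theta$ is uniform on $[0,1]^d$, the expected number of points of $\ZZ^d-\theta$ in a fixed measurable set equals its volume. The shell has volume at least $c\tau V$. Hence we can fix $\theta$ so that at least $c\tau V$ points are free. Choose a set $Z$ of free points with $c\tau V\le|Z|\le|A|/2$.

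\medskip\noindent\emph{Step 2: a hypercube of pmfs.}
For $\omega\in\{0,1\}^Z$, take the minimum of $\psi$ and the planes $\Lambda_z-\delta$ with $\omega_z=1$, and set it equal to $-\infty$ outside the ball. This function is concave. Because the points of $Z$ are free, its value at $y\in A$ is $\psi(y)-\delta\omega_y$, where $\omega_y=0$ for $y\notin Z$. Thus
\[
p_\omega(y)=\exp\{\psi(y)-\delta\omega_y\}/\Gamma_\omega,\qquad y\in A,
\]
defines a member of $\mathcal{LC}_d(V)$, where $\Gamma_\omega$ is the normalising constant. All these probabilities lie between $c/V$ and $C/V$.

Suppose that $\omega$ and $\omega'$ differ in $k$ coordinates. If $|\log(\Gamma_\omega/\Gamma_{\omega'})|\le\delta/2$, then $|\log(p_\omega/p_{\omega'})|\ge\delta/2$ at those $k$ points. Otherwise the same inequality holds on $A\setminus Z$, which has at least $k$ points. In both cases
\begin{equation}\label{separation}
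h^2(p_\omega,p_{\omega'})\ge ck\delta^2/V.
\end{equation}
If $k=1$, then $|\log(p_\omega/p_{\omega'})|$ is at most $C\delta$ at one point and at most $C\delta/V$ elsewhere. So $h^2(p_\omega,p_{\omega'})\le C\delta^2/V=Cc_2^2/n$. For small $c_2$, the laws of the two samples are then within total variation distance $\frac12$.

Given an estimator $\widetilde p_n$, let $\widetilde\omega$ minimise $h(\widetilde p_n,p_\omega)$ over $\omega$. Then $h(p_{\widetilde\omega},p_\omega)\le2h(\widetilde p_n,p_\omega)$ for every $\omega$. By Assouad's lemma \citep[Theorem 2.12]{Tsy}, there is an $\omega$ under which $\widetilde\omega$ differs from $\omega$ in at least $|Z|/4$ coordinates in expectation. By \eqref{separation}, the risk of $\widetilde p_n$ at this $p_\omega$ is at least
\[
c|Z|\delta^2/V\ge c\tau V/n\ge c\min\{V,R_d(n,V)\}/n. \qquad\qed
\]

\end{document}
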